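# Collective Argumentation without Independence: How Many Supports Must Be Counted Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who share $m$ arguments and an attack relation may still disagree about supports. Chen showed that a unanimous, grounded, neutral and independent rule for aggregating their support-relations must be a dictatorship if it preserves stable or preferred extensions, and proposed relaxing independence. We ask how much information an anonymous rule then needs. A rule has *order* $k$ if it sees only how many agents accept each set of at most $k$ supports. For unanimous and grounded rules, a worst-case attack relation and sufficiently many agents, the least order at which these extensions can be preserved is $\Theta(m^{4/3})$. One neutral rule attains the upper bound for all attack relations at once. The lower bound covers distance-based rules satisfying the two axioms. For $2\le n\le 2^{m/30-2}$ agents, the least order is $\Theta(\log n)$. Preserving sceptical acceptability under preferred semantics requires order $\Theta(m^2)$ for suitable numbers of agents.

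## 1 Introduction

In a bipolar argumentation framework, arguments can support as well as attack one another [4, 9]. Supports act through chains, so agents can reach the same conclusion for different reasons. A good collective framework should retain the conclusions they share. The number of votes for each support may not reveal what these are.

**Example 1.** A city is discussing a congestion charge.

- $A$: The charge will be enforced.
- $B$: Fewer cars will enter the centre.
- $B'$: There will be money for electric buses.
- $C$: The air will be cleaner.
- $D$: Public health will not improve.

Everyone agrees that $C$ attacks $D$. In one panel, the first agent accepts the supports $A\rightsquigarrow B\rightsquigarrow C$ and the second accepts $A\rightsquigarrow B'\rightsquigarrow C$. Both find $A$ incompatible with $D$. In another panel, the first agent accepts $A\rightsquigarrow B$ and $B'\rightsquigarrow C$, and the second accepts $A\rightsquigarrow B'$ and $B\rightsquigarrow C$. Both find $A$ compatible with $D$. Yet each of the four supports has exactly one vote in each panel. △

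Chen [5] proved that, under standard axioms including independence, only dictatorships preserve stable or preferred extensions. As a way out, Chen suggested dropping independence, for instance by using distance-based rules. In preference aggregation this works with no additional information: the Kemeny rule obtains a Paretian ranking from the pairwise vote counts alone.

With access to complete ballots, preservation is easy, since a rule can copy one of them. We study what is possible between single vote counts and complete ballots. A rule has *order* $k$ if it uses only the joint counts for sets of at most $k$ supports. Each of its decisions may depend on all these counts in any way. This is also the information available from an ideal poll that asks each participant about $k$ of the $m^2$ possible supports.

The table gives the least order of a unanimous and grounded rule meeting each requirement, for the worst attack relation on $m$ arguments. "Preferred" stands for each of the d-, s- and c-preferred semantics.

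| To be preserved | Number $n$ of agents | Least order | Source |
|---|---|---|---|
| Credulous acceptability (preferred) | any | $1$ | [5] |
| Stable or preferred extensions | $2\le n\le 2^{m/30-2}$ | $\Theta(\log n)$ | Proposition 8 |
| Stable or preferred extensions | sufficiently large, given $m$ | $\Theta(m^{4/3})$ | Theorems 4 and 6 |
| Sceptical acceptability (preferred) | divisible by $2^{m^2}$ | $\Theta(m^2)$ | Theorem 9 |

The third row is our main result. Example 1 suggests counting the agents who accept each chain, which takes order at most $m$. This is not enough, even when all chains have length at most three. On the other hand, however large the group is, it suffices to count a vanishing fraction of the supports at a time.

**Paper overview.** Section 2 recalls bipolar argumentation, and Section 3 defines the model and the order of a rule. Section 4 contains the results. Section 5 discusses related work and the origins of our techniques, and Section 6 concludes.

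## 2 Bipolar argumentation

A bipolar argumentation framework (BAF) is a triple $\langle \mathit{Arg},\rightharpoonup,G\rangle$, where $\mathit{Arg}$ is a finite set of arguments, $\rightharpoonup$ is the attack relation and $G\subseteq \mathit{Arg}\times\mathit{Arg}$ is the support-relation. We write $A\rightsquigarrow B$ for the support $(A,B)$. The *essential constraint* says that the two relations are disjoint.

For $\Delta\subseteq\mathit{Arg}$, let $\mathrm{Att}(\Delta)$ be the set of arguments directly attacked by a member of $\Delta$. Let $\mathrm{Reach}_G(\Delta)$ be the set of arguments reachable from $\Delta$ by zero or more supports. We say that $\Delta$ *reaches* these arguments. The following are the notions used in [5].

**Definition 1.** $\Delta$ *set-attacks* the arguments in
$$\mathrm{Att}(\mathrm{Reach}_G(\Delta))\ \cup\ \mathrm{Reach}_G(\mathrm{Att}(\Delta)).$$

Besides direct attacks, the first set accounts for supported attacks and the second for secondary attacks.

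**Definition 2.** $\Delta$ is *conflict-free* if it set-attacks no member of $\Delta$, and *safe* if it set-attacks no member of $\mathrm{Reach}_G(\Delta)$. It is *closed* if no support leaves it. It is *self-defending* if every direct attacker of a member of $\Delta$ lies in $\mathrm{Att}(\Delta)$.

**Definition 3.** A self-defending set is *d-admissible* if it is conflict-free, *s-admissible* if it is safe, and *c-admissible* if it is conflict-free and closed. The inclusion-maximal sets of these three kinds are the *d-, s-* and *c-preferred extensions*. A *stable extension* is a conflict-free set that set-attacks every argument outside it.

We refer to these four kinds of extension as *the four semantics*.

## 3 The model

Fix $\mathit{Arg}$ with $|\mathit{Arg}|=m$, an attack relation, and $n$ agents. A *profile* $\mathbf G=(G_1,\dots,G_n)$ lists their support-relations. An *aggregation rule* $F$ maps each profile to a support-relation.

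**Definition 4.** $F$ is *unanimous* if always $\bigcap_iG_i\subseteq F(\mathbf G)$, and *grounded* if always $F(\mathbf G)\subseteq\bigcup_iG_i$. It is *neutral* if, in each profile, two supports accepted by the same agents receive the same decision. It is *independent* if the decision on a support depends only on who accepts that support. It is *anonymous* if permuting the agents never changes the outcome.

**Definition 5.** A property of support-relations is *unanimous* in $\mathbf G$ if every $G_i$ has it. $F$ *preserves* the property if $F(\mathbf G)$ has it whenever it is unanimous in $\mathbf G$. $F$ *preserves the extensions* of a semantics if it preserves "$\Delta$ is an extension" for every $\Delta\subseteq\mathit{Arg}$.

Preservation of other properties of sets of arguments is defined in the same way. We replace independence by the following condition.

**Definition 6.** Two profiles $\mathbf G,\mathbf G'$ of $n$ agents are *$k$-equivalent* if
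$$|\{i:S\subseteq G_i\}|=|\{i:S\subseteq G'_i\}|$$
for every set $S$ of at most $k$ supports. A rule has *order $k$* if it gives the same outcome on any two $k$-equivalent profiles.

A rule of order $k$ is anonymous and also has every larger order. Anonymous independent rules, such as quota rules, have order 1. Every anonymous rule has order $m^2$.

We identify a support-relation with its indicator vector. A *literal* states that a given support is present, or that it is absent. Expanding into monomials gives the next fact.

**Fact 1.** *If $\mathbf G$ and $\mathbf G'$ are $k$-equivalent, then $\sum_ip(G_i)=\sum_ip(G'_i)$ for every real polynomial $p$ of degree at most $k$. In particular, any conjunction of at most $k$ literals is satisfied by equally many agents in both profiles.*

**Example 2.** A *distance-based rule* returns the relation $H$ that minimises $\sum_i\delta(G_i,H)$ over a fixed set of candidates, breaking ties by a fixed ordering. Say that $\delta$ has *degree $k$* if each function $\delta(\cdot,H)$ is a polynomial of degree at most $k$. By Fact 1, the rule then has order $k$. Weighted Hamming distances have degree 1. Counting the chains of at most $k$ supports on which two relations disagree gives a distance of degree $k$. △

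## 4 Preservation results

We first give the upper bound for extensions, then the matching lower bound, and finally turn to acceptability. The two bounds for extensions each rest on a meta-property. Proofs omitted here are in the appendix.

### 4.1 A rule that preserves extensions

A *clause* is a disjunction of literals. By Fact 1, a rule of order $k$ knows which clauses of at most $k$ literals are unanimous. For longer clauses it may not know, so it has to satisfy all those that might be unanimous. The following lemma shows that this is possible when there are not too many of them.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $M=m^2$, let $\mathcal C$ be a set of at most $s$ clauses, where $s\ge2$, and let*
$$k\ge c_0M^{1/3}(\log_2s)^{2/3}.$$
*Then every profile $\mathbf G$ has an agent whose relation satisfies every clause of $\mathcal C$ that is unanimous in at least one profile $k$-equivalent to $\mathbf G$.*

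Different clauses may be unanimous in different profiles, but one agent satisfies them all. The proof works for any $M$ binary issues.

For $X,X'\subseteq\mathit{Arg}$, the *cut clause* $C(X,X')$ says that some support leaves $X$ or some support leaves $X'$. There are at most $4^m$ cut clauses.

**Definition 7.** A property is **cut-definable** if it is a conjunction of clauses, each of which is a cut clause or has at most $2m$ literals.

**Lemma 3.** *For every attack relation and every $\Delta$, the following are cut-definable: the essential constraint; closedness, conflict-freeness and safety of $\Delta$; d-, s- and c-admissibility of $\Delta$; and $\Delta$ being an extension under any of the four semantics.*

**Theorem 4.** *For all $m$ and $n$ there is a unanimous, grounded and neutral rule of order $O(m^{4/3})$ that preserves all the properties in Lemma 3, for all attack relations simultaneously. The implied constant is absolute.*

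*Proof.* Apply Lemma 2 to the cut clauses, with $s=4^m$. Choose $k=O(m^{4/3})$ large enough for the lemma, and with $k\ge2m$. From each $k$-equivalence class choose one profile, and let $H$ be the relation of the agent supplied by the lemma. Let $F$ return $H$ on the whole class.

This rule has order $k$ and preserves every cut clause. A clause of at most $k$ literals that is unanimous anywhere in the class is unanimous in the chosen profile, so $H$ satisfies it too. Hence $F$ preserves every cut-definable property.

Preserving one-literal clauses gives unanimity and groundedness. If supports $e$ and $f$ are accepted by the same agents, then $\neg e\vee f$ and $e\vee\neg f$ are unanimous. This gives neutrality. □

Thus the rule is anonymous and satisfies every axiom of the impossibility theorems in [5] except independence.

### 4.2 The order needed to preserve extensions

**Definition 8.** An attack relation and a semantics **encode reachability** on $Z\subseteq\mathit{Arg}$ if there is a set $\mathit{Sup}$ of supports, disjoint from $Z\times Z$, with the following property. For all $S\subseteq Z$ and $t\in Z$ there are sets $\Delta^+,\Delta^-$ such that, for every irreflexive $G\subseteq Z\times Z$, the BAF $\langle\mathit{Arg},\rightharpoonup,\mathit{Sup}\cup G\rangle$ satisfies the essential constraint, and

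- $\Delta^+$ is an extension if and only if $S$ reaches $t$ in $G$;
- $\Delta^-$ is an extension if and only if $S$ does not reach $t$ in $G$.

**Lemma 5.** *Let $m\ge5$. For each of the four semantics, some attack relation on $m$ arguments encodes reachability on a set of $\lfloor m/5\rfloor$ arguments.*

**Theorem 6.** *There are constants $c>0$ and $m_0$ such that, for each of the four semantics and every $m\ge m_0$, there are an attack relation on $m$ arguments and a number $n_0$ with the following property. For every $n\ge n_0$, no unanimous and grounded rule of order less than $c\,m^{4/3}$ preserves the extensions. This remains true on profiles in which no chain has more than three supports.*

The rule may be tailored to the attack relation, and it need not be neutral. The proof constructs a family of equivalent profiles such that no single outcome retains the unanimous extensions of them all. Together, Theorems 4 and 6 give the order $\Theta(m^{4/3})$.

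Example 2 now yields a limit on the approach suggested in [5].

**Corollary 7.** *In the setting of Theorem 6, a unanimous and grounded distance-based rule that preserves the extensions must use a distance of degree at least $c\,m^{4/3}$.*

Preserving the unanimous extensions takes less information than identifying them. To see this, take disjoint sets $S,T\subseteq Z\setminus\{t\}$ of size $\Theta(m)$ in Lemma 5, and let every member of $T$ support $t$. Form one profile from the odd-sized subsets of $S\times T$ and another from the even-sized subsets. These profiles are $(|S||T|-1)$-equivalent. The set $\Delta^+$ is an extension for all agents in the first, but not in the second. Identification can therefore require order $\Omega(m^2)$.

#### 4.2.1 Smaller groups

For smaller groups, the order needed is within a constant factor of the order that reveals all ballots.

**Proposition 8.** *For all $n$ and $m$, some unanimous, grounded and neutral rule of order $\lfloor\log_2n\rfloor+1$ preserves every property.*

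*Conversely, let $n\ge2$ and $m\ge30(\log_2n+2)$. For each of the four semantics there is an attack relation such that any unanimous and grounded rule of order $k$ that preserves the extensions has $k>(\log_2n-1)/2$. If $n$ is a power of two, then $k\ge\log_2n+1$.*

In particular, single vote counts fail already for two agents. The proposition also shows that the number $n_0$ in Theorem 6 is necessarily at least $2^{\Omega(m^{4/3})}$.

### 4.3 Preservation of argument acceptability

An argument is *credulously acceptable* if it belongs to some extension, and *sceptically acceptable* if it belongs to every extension. Under the three preferred semantics, the unanimity rule preserves credulous acceptability [5], so order 1 suffices. Sceptical acceptability lies at the other end of the scale.

**Theorem 9.** *There is a constant $c'>0$ such that, for every sufficiently large $m$, some attack relation on $m$ arguments has the following property. If $2^{m^2}$ divides $n$, then no unanimous and grounded rule of order less than $c'm^2$ preserves sceptical acceptability under the d-, s- or c-preferred semantics.*

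This is tight up to the constant. Returning the lexicographically first submitted relation preserves every property and has order $m^2$.

## 5 Related work

The model is due to Chen [5]. It builds on the aggregation of attack-relations [6] and on graph aggregation [11]. Lauren, Belardinelli and Toni [18] study quota and oligarchic rules for bipolar assumption-based frameworks. The impossibility results in these papers concern independent rules. Distance-based merging of argumentation frameworks goes back to Coste-Marquis et al. [7]. In judgment aggregation, Dietrich [8] and Lang, Slavkovik and Vesic [17] weaken independence by limiting which issues may affect a decision. A bound on the order places no such limit.

Classifying rules by the statistics they use goes back to Fishburn [12]. Our $k$-equivalence corresponds to the idealised query models of Halpern et al. for approval ballots [14] and rankings [15], and to bounded indistinguishability in cryptography [2]. Halpern, Hossain and Tucker-Foltz [15] use a parity construction to show that particular voting rules cannot be computed from small queries. Our question is whether *any* rule can meet a preservation requirement.

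Several techniques come from the study of polynomials for Boolean functions. Lemma 2 adapts the plan of Klivans and Servedio [16] for sign-representing DNF formulas: remove the long terms by fixing variables, then approximate the short ones. The approximation we use is due to Buhrman et al. [3]. In Theorem 6, the block structure follows Minsky and Papert [19], the interpolation at shifted squares is a variant of Špalek's construction [21], and the use of parity to add degrees follows O'Donnell and Servedio [20].

The first part of Proposition 8 is the familiar bound on the size of null designs [13]. The framework in Theorem 9 builds on the reduction of Dunne and Bench-Capon [10].

## 6 Conclusion

Dropping independence allows anonymous rules to preserve stable and preferred extensions. For unanimous and grounded rules and large groups, this takes joint counts on $\Theta(m^{4/3})$ supports in the worst case. The same measure separates the preservation of preferred extensions from that of credulous and sceptical acceptability.

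Three questions remain. The rule of Theorem 4 uses exact counts, and we do not claim that it can be computed efficiently, so an approximate or efficient version would be valuable. We do not know whether a distance of degree $O(m^{4/3})$ can attain the upper bound. Finally, we have not determined the least order for group sizes between those covered by Proposition 8 and Theorem 6.

## Appendix: Remaining Proofs

### Proof of Lemma 2

We use the following published result.

> For every $t\ge1$ and $0<\varepsilon\le1/3$, there is a real polynomial of degree $O(\sqrt{t\log(1/\varepsilon)})$ that differs from the OR function by at most $\varepsilon$ at every point of $\{0,1\}^t$.

This is [3, Theorem 3], combined with the fact that the acceptance probability of a quantum algorithm making $q$ queries is a polynomial of degree at most $2q$ [1].

Put $L=\log_2s$ and take $c_0\ge1$. If $L\ge M$, then $k\ge M$. Equivalent profiles are then permutations of one another, and any agent will do. So assume $L<M$, and put $t=\lceil M^{2/3}L^{1/3}\rceil$.

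**Selecting a subgroup.** We build a conjunction $T$ of literals, starting with the empty one. Let $A$ be the set of agents of $\mathbf G$ who satisfy $T$. Call a literal *live* if some agent in $A$ satisfies it. Call a clause of $\mathcal C$ *wide* if it contains no literal of $T$ and more than $t$ live literals.

While there are wide clauses, some live literal occurs in at least a fraction $t/(2M)$ of them. Add this literal to $T$. The set $A$ stays nonempty, the clauses containing the literal cease to be wide, and no clause becomes wide. After $r$ steps at most $s\,e^{-rt/(2M)}$ wide clauses remain. The process therefore stops with
$$|T|\le 2ML/t+1=O(M^{1/3}L^{2/3}).$$

Put $\varepsilon=1/(4s)$. Let $D\ge1$ bound the degree in the quoted result, so that $D=O(\sqrt{tL})=O(M^{1/3}L^{2/3})$. Choose the absolute constant $c_0$ so that $k\ge|T|+D$.

**Few members of the subgroup violate any one clause.** Let $C\in\mathcal C$ be unanimous in a profile $\mathbf G'$ that is $k$-equivalent to $\mathbf G$. We claim that at most $|A|/(2s)$ agents in $A$ violate $C$. This is clear if $C$ contains a literal of $T$. Otherwise, let $C'$ be the disjunction of the live literals of $C$. There are at most $t$ of them.

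Let $A'$ be the set of agents of $\mathbf G'$ who satisfy $T$. By Fact 1, $|A'|=|A|$. If a literal $\lambda$ is not live, then nobody satisfies $T\wedge\lambda$ in $\mathbf G$, and hence nobody does in $\mathbf G'$. Every agent in $A'$ satisfies $C$, and therefore satisfies $C'$.

Take a polynomial $p$ of degree at most $D$ that is everywhere within $\varepsilon$ of the indicator of violating $C'$. Apply Fact 1 to the product of $p$ and the indicator of $T$. This gives
$$\sum_{i\in A}p(G_i)=\sum_{i\in A'}p(G'_i)\le\varepsilon|A|.$$
So at most $2\varepsilon|A|=|A|/(2s)$ agents in $A$ violate $C'$, and the claim follows.

There are at most $s$ clauses to consider. Hence at least half of the nonempty set $A$ satisfies all of them. □

### Proof of Lemma 3

The essential constraint is a conjunction of one-literal clauses.

Fix $\Gamma\subseteq\mathit{Arg}$. Call a property of $G$ *basic* if it has the form
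$$\varphi\big(\mathrm{Reach}_G(\Gamma),\ \mathrm{Reach}_G(\mathrm{Att}(\Gamma))\big),$$
where $\varphi(X,X')$ is a condition that does not mention $G$ and remains true when $X$ and $X'$ shrink. The following properties are basic.

| Property of $\Gamma$ | $\varphi(X,X')$ |
|---|---|
| closed | $X\subseteq\Gamma$ |
| conflict-free | $(\mathrm{Att}(X)\cup X')\cap\Gamma=\emptyset$ |
| safe | $(\mathrm{Att}(X)\cup X')\cap X=\emptyset$ |
| does not set-attack $B$ | $B\notin\mathrm{Att}(X)\cup X'$ |

Self-defence does not depend on $G$, so the three kinds of admissibility of $\Gamma$ are basic as well.

*A basic property is cut-definable.* Suppose $G$ violates it. Keep one search forest rooted in $\Gamma$ and one rooted in $\mathrm{Att}(\Gamma)$. Their union $G_0\subseteq G$ has at most $2m$ supports and gives the same two reachable sets. So $G_0$ and all its supersets violate the property. The property is thus the conjunction of the clauses "some support of $G_0$ is absent", over all violating $G_0$ of size at most $2m$.

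*Its negation is cut-definable.* The property holds exactly when there are closed sets $X\supseteq\Gamma$ and $X'\supseteq\mathrm{Att}(\Gamma)$ with $\varphi(X,X')$. Its negation is therefore the conjunction of the cut clauses $C(X,X')$, over all $X\supseteq\Gamma$ and $X'\supseteq\mathrm{Att}(\Gamma)$ satisfying $\varphi$.

Now $\Delta$ is preferred exactly when it is admissible and each proper superset is not. It is stable exactly when it is conflict-free and set-attacks each $B\notin\Delta$. These are conjunctions of basic properties and their negations. □

### Proof of Lemma 5

Take $Z$ of size $\lfloor m/5\rfloor$. For each $x\in Z$ use four further arguments $p_x,\bar p_x,q_x,c_x$. The remaining arguments form a set $I$ and are isolated.

Let $p_x$ and $\bar p_x$ attack each other. Let $c_x$ attack $c_y$ and $q_y$ for all $y\ne x$. Given $S$ and $t$, put
$$\Delta^+=I\cup\{c_t\}\cup\{p_x:x\in S\}\cup\{\bar p_x:x\in Z\setminus S\},\qquad \Delta^-=\Delta^+\cup\{q_t\}.$$
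In both constructions below, $q_t$ attacks and supports nothing. So $\Delta^+$ and $\Delta^-$ set-attack the same arguments.

**Stable semantics.** Add the attacks $c_x\rightharpoonup y$ and $x\rightharpoonup q_x$ for all $x,y\in Z$. Let $\mathit{Sup}=\{p_x\rightsquigarrow x:x\in Z\}$.

Then $\mathrm{Att}(\Delta^+)=\mathit{Arg}\setminus\Delta^-$. This set is closed, because every support ends in $Z$. The supported attacks from $\Delta^+$ hit exactly the arguments $q_y$ with $y\in\mathrm{Reach}_G(S)$. The set-attacked arguments therefore form the complement of $\Delta^+$ if $S$ reaches $t$, and the complement of $\Delta^-$ otherwise. This gives both equivalences.

**Preferred semantics.** Instead, add the attacks $x\rightharpoonup x$ and $p_x\rightharpoonup x$ for all $x\in Z$. Let $\mathit{Sup}=\{x\rightsquigarrow q_x:x\in Z\}$.

Conflict-free sets avoid $Z$, so their members support nothing. They are therefore closed and safe, and the three kinds of admissibility coincide. Both $\Delta^+$ and $\Delta^-$ are self-defending and have no internal direct attack. Beyond their direct targets, they set-attack the arguments $y$ and $q_y$ with $y\in\mathrm{Reach}_G(S)$.

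Hence $\Delta^+$ is always admissible, and $\Delta^-$ is admissible exactly when $S$ does not reach $t$. Every argument outside $\Delta^-$ attacks itself or is directly attacked by $\Delta^+$. So $\Delta^-$ is the only possible admissible proper superset of $\Delta^+$, which gives both equivalences.

In both constructions the essential constraint holds for every irreflexive $G\subseteq Z\times Z$. □

We will use the lemma as follows. Let $F$ be unanimous and grounded, and suppose it preserves the extensions. For irreflexive $G_1,\dots,G_n\subseteq Z\times Z$, the two axioms give
$$F(\mathit{Sup}\cup G_1,\dots,\mathit{Sup}\cup G_n)=\mathit{Sup}\cup H\quad\text{with}\quad H\subseteq\textstyle\bigcup_iG_i.$$
Preservation then gives:

> **(R)** If all $G_i$ agree on whether $S$ reaches $t$, then $H$ agrees with them.

Adding $\mathit{Sup}$ to every ballot preserves $k$-equivalence. We may therefore work with relations on $Z$ alone.

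### Proof of Theorem 6

We first construct a random set that always misses many blocks. It comes with hidden bits that can force it to meet a given block.

**Lemma 10.** *Let $d\ge1$, $b=d^2+1$ and $a=2^{13}(d+1)$. Let $V$ be the disjoint union of blocks $V_1,\dots,V_a$, each of size $b$. There is a random pair $(R,\xi)$, with $R\subseteq V$, $\xi\in\{0,1\}^a$ and rational probabilities, such that:*

1. *if $\xi_j=1$, then $R\cap V_j\ne\emptyset$;*
2. *$R$ is always disjoint from at least $a/128$ blocks;*
3. *for every $j$ and every $Q\subseteq V$ with $|Q|\le d$, the bit $\xi_j$ is uniform and independent of $R\cap Q$;*
4. *for every $j$ and every $X\subseteq V_j$, we have $\Pr(R=X,\xi_j=0)>0$, and also $\Pr(R=X,\xi_j=1)>0$ if $X\neq\emptyset$.*

*Proof.* **One block.** Lagrange interpolation at the points $1+j^2$, for $0\le j\le d$, gives
$$p(0)=\sum_{j=0}^d\lambda_j\,p(1+j^2),\qquad \lambda_j=\prod_{\substack{0\le l\le d\\ l\ne j}}\frac{1+l^2}{l^2-j^2},\tag{1}$$
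for every polynomial $p$ of degree at most $d$.

We have $\prod_{l\ge1}(1+l^{-2})\le2e^{\pi^2/6-1}<4$, so $|\lambda_0|<4$. For $j\ge1$,
$$\prod_{l\ne j}|l^2-j^2|=\frac{(d-j)!\,(d+j)!}{2}\ge\frac{(d!)^2}{2},$$
so $|\lambda_j|<8/(1+j^2)$. Since $\sum_{j\ge1}(1+j^2)^{-1}<1.15$, it follows that $\sum_j|\lambda_j|<14$. Also $\sum_j\lambda_j=1$. Hence the positive coefficients have a sum $\Lambda<8$, and the negative ones have sum $1-\Lambda$.

Define two distributions on the subsets of a block. Each chooses a size and then a uniformly random subset of that size.

- The first chooses size $0$ with probability $1/\Lambda$, and size $1+j^2$ with probability $-\lambda_j/\Lambda$ whenever $\lambda_j<0$.
- The second chooses size $1+j^2$ with probability $\lambda_j/\Lambda$ whenever $\lambda_j>0$.

The probability that a uniform subset of size $x$ contains $l$ given elements is a polynomial of degree $l$ in $x$. By (1) and inclusion–exclusion, the two distributions have the same marginals on any $d$ elements.

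Mix each of them in equal parts with the uniform distribution on nonempty subsets. Call the results $\alpha$ and $\beta$, respectively. They still have the same marginals on any $d$ elements, and both are positive on every nonempty subset. Moreover, $\beta(\emptyset)=0$ and $\alpha(\emptyset)>1/16$. Thus we can write
$$\alpha=\tfrac1{16}\,\delta_\emptyset+\tfrac{15}{16}\,\alpha',$$
where $\delta_\emptyset$ is the point mass at $\emptyset$ and $\alpha'$ is a distribution that is positive on every nonempty subset.

**Coordinating the blocks.** We construct a random word $\tau\in\mathbb F_{32}^{\,a}$. Let $r$ be least with $32^r\ge4\binom a{d+1}32^{d+1}$. Then
$$32^r<128\,(2^{18}e)^{d+1}<e^{19(d+1)}.$$
Choose $v_1,\dots,v_a\in\mathbb F_{32}^{\,r}$ independently and uniformly. A fixed nontrivial linear combination vanishes with probability $32^{-r}$. So the probability that some $d+1$ of the vectors are linearly dependent is at most $1/4$.

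For fixed $z\ne0$, the values $\langle z,v_j\rangle$ are independent and uniform. By the Chernoff bound, fewer than $a/64$ of them vanish with probability at most $e^{-a/256}=e^{-32(d+1)}$. The probability that this happens for some $z\neq0$ is less than $1/4$. Fix vectors for which neither failure occurs.

Put $\tau_j=\langle z,v_j\rangle+\eta_j$. Here $z$ is uniform in $\mathbb F_{32}^{\,r}$, and $\eta$ is independently uniform among the words with at most one nonzero entry. Then:

- any $d+1$ entries of $\tau$ are independent and uniform;
- $\tau$ always has at least $a/64-1\ge a/128$ zeros;
- every word with at most one nonzero entry has positive probability.

**The random pair.** Partition the nonzero field elements into a set $E_0$ of size 15 and a set $E_1$ of size 16. Given $\tau$, choose the sets $R\cap V_j$ independently. Use $\delta_\emptyset$ if $\tau_j=0$, use $\alpha'$ if $\tau_j\in E_0$, and use $\beta$ if $\tau_j\in E_1$. Let $\xi_j=1$ exactly when $\tau_j\in E_1$.

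Items 1, 2 and 4 follow directly from the properties listed above. For item 3, consider $V_j$ together with the blocks that meet $Q$. There are at most $d+1$ of these blocks, so their pairs $(\tau_l,R\cap V_l)$ are independent. The bit $\xi_j$ is uniform. The set $R\cap V_j$ has distribution $\alpha$ given $\xi_j=0$, and $\beta$ given $\xi_j=1$. These distributions agree on $Q\cap V_j$. □

We now prove the theorem.

**The ballots.** Use the attack relation of Lemma 5. Let $h=\lfloor m/20\rfloor$. Let $d$ be the largest integer for which the parameters of Lemma 10 satisfy $a(b+1)\le m/10$. For large $m$ we have $d\geq 1$ and $d=\Theta(m^{1/3})$. The set $Z$ has room for the following disjoint parts:

- a set $U$ of size $h$, and a copy $u'$ of each $u\in U$;
- the blocks $V_1,\dots,V_a$;
- arguments $w_1,\dots,w_a$.

For $J\subseteq U\times V$, define
$$G(J)=J\ \cup\ \{v\rightsquigarrow u':(u,v)\in(U\times V)\setminus J\}\ \cup\ \{v\rightsquigarrow w_j:1\le j\le a,\ v\in V_j\}.$$
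The presence of any one support depends on at most one coordinate of $J$. Chains have at most two supports, or three once $\mathit{Sup}$ is added.

Suppose that $F$ is unanimous and grounded, preserves the extensions, and has order
$$k<(d+1)h/128.$$
The right-hand side is $\Theta(m^{4/3})$, so it suffices to derive a contradiction for all large $n$.

**Equivalent distributions.** Take independent copies $(R_u,\xi_u)$ of the pair in Lemma 10, one for each $u\in U$. Let $\mu$ be the distribution of $J=\{(u,v):v\in R_u\}$. For a block index $j$ and a set $Y\subseteq U$ with $|Y|\ge h/128$, let $\mu_{j,Y}$ be the distribution of $J$ conditional on
$$\sum_{u\in Y}\xi_{u,j}\ \text{ being odd.}\tag{2}$$
By item 1, every $J$ of positive probability under $\mu_{j,Y}$ meets $Y\times V_j$.

Let $Q\subseteq U\times V$ have at most $k$ elements. Since $k<(d+1)|Y|$, some $u\in Y$ occurs in at most $d$ of them. By item 3 and the independence of the copies, $\xi_{u,j}$ is uniform even given $J\cap Q$ and all the other bits in (2). So the event (2) has probability $1/2$ and is independent of $J\cap Q$. Thus $\mu$ and $\mu_{j,Y}$ have the same marginals on any $k$ coordinates.

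**Equivalent profiles.** Let $N$ be a common denominator of all probabilities under $\mu$ and all the $\mu_{j,Y}$. Put $n_0=N^2$. Write $n\ge n_0$ as $qN+\rho$, where $0\le\rho<N\le q$.

In the profile $\mathbf G$, let $qN\mu(J)$ agents submit $G(J)$ for each $J$, and let $\rho$ further agents submit $G(\emptyset)$.

To form $\mathbf G^{j,Y}$, start with $qN\mu_{j,Y}(J)$ agents submitting $G(J)$ for each $J$. Choose $K\subseteq Y\times V_j$ of size $k+1$, which is possible because $k+1\le(d+1)|Y|\le b|Y|$. For each nonempty $J\subseteq K$, add $\rho$ agents submitting $G(J)$ if $|J|$ is odd, and remove $\rho$ such agents if $|J|$ is even.

These removals are possible. By item 4, each nonempty $J\subseteq K$ can occur with exactly one of the bits in (2) equal to 1. So $\mu_{j,Y}(J)\ge1/N$, and at least $q>\rho$ agents initially submit $G(J)$.

If a function $f$ of $J$ depends on at most $k$ coordinates, then $\sum_{J\subseteq K}(-1)^{|J|}f(J)=0$. The additions and removals therefore change the total of $f$ over the agents by exactly $\rho f(\emptyset)$. It follows that $\mathbf G^{j,Y}$ has $n$ agents and is $k$-equivalent to $\mathbf G$. For every agent of $\mathbf G^{j,Y}$, the set $Y$ reaches $w_j$.

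**The contradiction.** Let $H$ be the common outcome of all these profiles. For $u\in U$, let $X_u=\{v\in V:(u,v)\in H\}$. We claim that $X_u$ misses at least $a/128$ blocks.

Suppose it does not. For every agent of $\mathbf G$, the set of arguments directly supported by $u$ misses at least $a/128$ blocks, so it does not contain $X_u$. That agent therefore accepts $v\rightsquigarrow u'$ for some $v\in X_u$. By (R), $X_u$ reaches $u'$ in $H$, and hence so does $u$. But $u$ reaches $u'$ in no relation $G(J)$. This contradicts (R) and proves the claim.

By averaging, there is a block $V_j$ for which
$$Y=\{u\in U:X_u\cap V_j=\emptyset\}$$
has at least $h/128$ elements. By groundedness, a chain in $H$ from $u\in U$ to $w_j$ must have the form $u\rightsquigarrow v\rightsquigarrow w_j$ with $v\in V_j$. So $Y$ does not reach $w_j$ in $H$. This contradicts (R) for the profile $\mathbf G^{j,Y}$. □

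### Proof of Proposition 8

**Upper bound.** Suppose two profiles are not permutations of one another. Consider the nonempty set of at most $2n$ relations that occur with different multiplicities in them. While more than one relation remains, choose a literal that is satisfied by at least one and at most half of them, and discard the others.

After at most $\lfloor\log_2n\rfloor+1$ steps, one relation remains. The conjunction of the chosen literals is satisfied by different numbers of agents in the two profiles. By Fact 1, every anonymous rule therefore has order $\lfloor\log_2n\rfloor+1$. The rule that returns the lexicographically first submitted relation has all the required properties.

**Lower bounds.** Let $0\le k\le\log_2n$. The *ladder* for $x\in\{0,1\}^{k+1}$ has arguments $(j,c)$, where $0\le j\le k+1$ and $c\in\{0,1\}$. Its supports are $(j-1,c)\rightsquigarrow(j,c\oplus x_j)$. Thus $(0,0)$ reaches $(k+1,c)$ exactly when $x$ has parity $c$.

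Take disjoint ladders for two words $x$ and $y$, and further arguments $s,t,o_1,\dots,o_{k+1}$. Add the following supports:

- $s$ supports the argument $(0,0)$ of each ladder;
- the argument $(k+1,1)$ of the $y$-ladder supports $t$;
- the argument $(k+1,0)$ of the $x$-ladder supports $o_j$ exactly when $x_j=1$;
- every $o_j$ supports $t$.

Call this relation $G(x,y)$. It uses $5k+11\le\lfloor m/5\rfloor$ arguments, so Lemma 5 applies. Each support depends on at most one bit. The argument $s$ reaches $t$ exactly when $y$ is odd, or $x$ is even and nonzero.

Consider two pairs of profiles:

1. all $G(0,y)$ with $y$ odd, against all $G(0,y)$ with $y$ even;
2. all $G(x,0)$ with $x$ even and all $G(0,y)$ with $y$ odd, against all $G(x,0)$ with $x$ odd and all $G(0,y)$ with $y$ even, with $G(0,0)$ deleted from both sides.

Even and odd words have the same distribution on any $k$ bits, so each pair is $k$-equivalent. In each pair, $s$ reaches $t$ for every agent on the first side and for no agent on the second. The profiles have $2^k$ agents in the first pair and $2^{k+1}-1$ in the second.

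Concatenating copies of these pairs and applying (R) rules out order $k$ whenever $n$ is a nonnegative integer combination of the two sizes. This includes $n=2^k$. The sizes are coprime, so it also includes every $n\ge2^{2k+1}$. For general $n$, take $k=\lfloor(\log_2n-1)/2\rfloor$. □

### Proof of Theorem 9

We use $O(\ell)$ arguments to rule out order $\ell^2-1$. Taking $\ell=\Theta(m)$ with $\ell\le m$, and adding isolated arguments, then proves the theorem.

**A formula.** Take Boolean variables $y_u,r_u,z_v$ for $1\le u,v\le\ell$, and put $y_0=0$. Consider the condition
$$\text{for some }u,\qquad r_u=1\quad\text{and}\quad z_1\oplus\dots\oplus z_\ell\ne y_{u-1}\oplus y_u.\tag{3}$$
It has a circuit with $O(\ell)$ gates of fan-in at most two. Introduce a variable for each gate. This gives a CNF formula $\varphi$, with $O(\ell)$ variables and clauses, such that $(y,r,z)$ satisfies (3) exactly when it extends to a satisfying assignment of $\varphi$. Include in $\varphi$ the clause $x\vee\neg x$ for every variable $x$. Call the variables other than the $y_u$ *inner*.

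**The framework.** The *main* arguments are the literals $[x=0]$ and $[x=1]$ of every variable $x$, together with $A,A_0,A_1,B,B'$ and $r'_u,z'_v$ for $1\le u,v\le\ell$. Complementary literals attack each other, and so do $B$ and $B'$.

To make an argument $X$ *require* a set $S$, we add a new self-attacking argument that attacks $X$ and is attacked by the members of $S$. A conflict-free set defends $X$ against the new argument exactly when it meets $S$. Impose these requirements:

- $A$ requires each clause of $\varphi$, viewed as a set of literals;
- each inner literal requires $\{A\}$;
- $A_p$ requires $\{A,[y_\ell=p]\}$, for $p\in\{0,1\}$;
- $B'$ requires both $\{r'_1,\dots,r'_\ell\}$ and $\{z'_1,\dots,z'_\ell\}$;
- each $r'_u$ and each $z'_v$ requires $\{B'\}$.

Finally, add self-attacking arguments $g_u$ and $h_{v,c}$, for $c\in\{0,1\}$. Let $[r_u=1]$ and $r'_u$ attack $g_u$. There are $O(\ell)$ arguments in total.

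Every agent accepts $h_{v,c}\rightsquigarrow[z_v=c]$ and $h_{v,c}\rightsquigarrow z'_v$. The only other supports we use are $g_u\rightsquigarrow h_{v,c}$, and we write $H$ for the set of these that are present. The essential constraint holds for every $H$.

Conflict-free sets contain only main arguments, which support nothing. So the three kinds of admissibility coincide. A set of main arguments is admissible exactly when it meets the requirements of its members, contains no mutually attacking pair, and contains no secondary attack. The secondary attacks between main arguments go from $[r_u=1]$ and $r'_u$ to $[z_v=c]$ and $z'_v$, whenever $(g_u,h_{v,c})\in H$.

Call $H$ *full* if, for all $u,v$, it contains $(g_u,h_{v,c})$ for at least one $c$.

**Claim 1.** *$B$ is sceptically acceptable if and only if $H$ is full.*

If fullness fails at $u,v$, then $\{B',r'_u,z'_v\}$ is admissible, so some preferred extension omits $B$. If $H$ is full, no admissible set contains $B'$, and hence none contains any $r'_u$ or $z'_v$. Then $B$ can be added to every admissible set. This proves the claim.

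Call an assignment *good for $H$* if it satisfies $\varphi$ and there is no $(g_u,h_{v,c})\in H$ with $r_u=1$ and $z_v=c$.

**Claim 2.** *Let $H$ be full. Then $A_p$ is sceptically acceptable if and only if every $y$ with $y_\ell\ne p$ extends to a good assignment.*

The literals of the $y_u$ have no requirements and no secondary conflicts with main arguments. So every preferred extension contains a complete assignment $y$, and every $y$ lies in some preferred extension.

If an admissible set contains $A$, its literals form a good assignment. If it omits $A$, it contains no inner literal. In that case, any good assignment extending its $y$ can be added to it, together with $A$. Hence a preferred extension contains $A$ exactly when its $y$ extends to a good assignment. By maximality, it contains $A_p$ exactly when it contains $A$ or $[y_\ell=p]$. This proves the claim.

**The profiles.** For a binary $\ell\times\ell$ matrix $\mathbf x$, put
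$$H(\mathbf x)=\{(g_u,h_{v,c}):c\ne x_{uv}\}.$$
Let $y(\mathbf x)_u$ be the parity of the entries in the first $u$ rows. The relation $H(\mathbf x)$ is full.

In an assignment that is good for $H(\mathbf x)$, setting $r_u=1$ forces $z$ to equal row $u$. By (3), $y(\mathbf x)$ therefore has no good extension. Every other $y$ has one. Indeed, some row $u$ has parity different from $y_{u-1}\oplus y_u$, and we can set only this $r_u$ to 1 and let $z$ be that row. By the two claims, if $\mathbf x$ has total parity $p$, then $B$ and $A_p$ are sceptically acceptable under $H(\mathbf x)$.

For $p\in\{0,1\}$, form a profile in which each matrix of parity $p$ occurs equally often. This is possible because $2^{\ell^2-1}$ divides $n$. Each support depends on at most one matrix entry, so the two profiles are $(\ell^2-1)$-equivalent.

A unanimous and grounded rule of order $\ell^2-1$ returns the same outcome on both, consisting of the fixed supports and some set $H$. If the rule preserves sceptical acceptability, then $B$, $A_0$ and $A_1$ are all sceptically acceptable under $H$. By Claim 1, $H$ is full, so it contains some $H(\mathbf x)$. An assignment good for $H$ is also good for $H(\mathbf x)$, so $y(\mathbf x)$ has no extension that is good for $H$. By Claim 2, $A_p$ is not sceptically acceptable for $p\ne y(\mathbf x)_\ell$. This is a contradiction. □
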